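# COMPUTING p EIGENPAIRS OF A SYMMETRIC MATRIX WITHOUT THE Np² COST OF ORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized block inverse iteration that computes the $p$ lowest eigenpairs of a real symmetric matrix $S$ of order $N$, $\|S\|\le1$, with residual $\eta$ and with vectors orthonormal to within $\epsilon$. Up to powers of $\log(N/\eta\epsilon)$, it needs $p$ products and complex-shifted linear solves with $S$, the latter of condition number at most $1/\eta$, and $Np$ further bit operations. It requires no starting subspace and no assumption on the gaps or the structure of $S$. If only products are available, both counts are multiplied by $1/\eta$. In particular, a symmetric matrix with $O(N)$ nonzero entries can be diagonalized to any fixed relative accuracy in nearly quadratic time. The bounds are asymptotic, and the powers of the logarithm are large.

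**Key words.** Inverse iteration, Rayleigh-Ritz procedure, filter diagonalization, Minami estimate, bit complexity.

**AMS subject classifications.** 65F15, 65Y20, 68W20.

## 1. Introduction.

In electronic structure calculations, and in many other applications, one needs the $p$ lowest eigenpairs of a symmetric matrix $S$ of order $N$, where both $N$ and $p$ are large. Products with $S$, and often linear solves, can be carried out at a cost close to $N$. Keeping $p$ vectors orthogonal and performing the Rayleigh-Ritz procedure costs $Np^2$. This term eventually dominates, although the answer consists of only about $Np$ numbers.

Fattebert [8] proposed to build the eigensolver on accurate linear solvers. His Block Rayleigh Quotient Iteration (BRQI) treats pencils $Au=\lambda Bu$ for which $S=B^{-1}A$ is symmetric. The correction of a Ritz vector is constrained only by the Ritz vectors in a spectral window around it. This keeps the linear systems well conditioned even at multiple eigenvalues, and the method converges locally if $\lambda_p<\lambda_{p+1}$. The window must be wide for good conditioning, but must hold few vectors for its projector to be cheap [8, §5]. In a large cluster these requirements conflict. Moreover, every step contains a Rayleigh-Ritz procedure on all $p$ vectors. We ask whether $p$ orthogonal eigenvectors can always be obtained for about the price of $p$ linear solves.

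For tridiagonal matrices, orthogonalization is avoided by the method of Dhillon and Parlett [7], which relies on bidiagonal factorizations. For general matrices, the Lanczos recurrence avoids it in exact arithmetic, but it loses orthogonality in finite precision and does not detect multiplicities [6]. Spectrum slicing [14, 19] separates distant eigenvalues but does not split a cluster. Randomized orthogonalization [10] lowers the constant in front of $Np^2$. The bounds for block Krylov methods [17] and for successive deflation [2] contain a term of order $Np^2$. Fast matrix multiplication, with exponent $\omega$, reduces the cost of orthogonalization to about $Np^{\omega-1}$, and that of a complete diagonalization to about $N^\omega$ [3]. We know of no published bound that removes such a term for general symmetric matrices in polylogarithmic precision.

We remove it here. Let $\|S\|\le1$, and let $\widetilde O$ hide powers of $\log(N/\eta\epsilon)$. With probability at least $1-\epsilon$, our algorithm returns the $p$ lowest eigenpairs with residual $\eta$ and loss of orthogonality $\epsilon$. It uses

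$$\widetilde O(p)\ \text{products and shifted solves}\qquad\text{and}\qquad \widetilde O(Np)\ \text{other bit operations}.$$

The shifts are complex, and the condition numbers are $\widetilde O(1/\eta)$ whatever the spectrum (Theorem 4.4). Fast matrix multiplication is not used. With products alone, both counts grow by a factor $1/\eta$. If $\lambda_{p+1}-\lambda_p>\eta$, the same work gives an orthonormal basis, to accuracy $\epsilon$, of the invariant subspace $\mathcal E_0$ of the $p$ lowest eigenvalues, which is the subspace sought in [8].

The method enforces the situation in which windows are cheap. We add to $S$ a random matrix of norm less than $\eta$ and rank $\widetilde O(p)$ that couples only neighboring parts of the spectrum. It spreads the wanted eigenvalues almost evenly on a small scale. Inverse iteration on a block of polylogarithmic width, followed by a Fourier transform in the iteration index, then separates them. The resulting vectors are orthogonal because they are very accurate eigenvectors of one symmetric matrix.

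Several ingredients are known. Extracting eigenvectors from the Fourier transform of a trajectory is the idea of the spectral method [9] and of filter diagonalization [18, 21]. Random perturbations are used to create eigenvalue gaps in [3, 4, 15]. Our counting estimate is of Wegner-Minami type [16, 22], and its proof follows Combes, Germinet and Klein [5]. We also use randomized Hadamard transforms [1] and refined Ritz vectors [12]. The new element is the perturbation. It can be applied locally in the spectrum, and it makes the length of each trajectory proportional, up to logarithms, to the number of nearby eigenvalues being treated.

Section 2 states the algorithm. Section 3 studies the perturbed matrix. Section 4 analyzes the iteration and proves the main theorem and its consequences. Section 5 discusses the limits of the result. The appendices contain the probabilistic tools and two deferred proofs.

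**Notations and general assumptions.** The matrix $S$ is real symmetric, with $\|S\|\le1$ and eigenvalues $\lambda_1\le\dots\le\lambda_N$. We fix $1\le p\le N$ and $\eta,\epsilon\in(0,1/2]$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric $T$ and a set $\mathcal I\subset\mathbb R$, $\mathcal E_T(\mathcal I)$ is the invariant subspace belonging to the eigenvalues in $\mathcal I$, and $P_T(\mathcal I)$ is the orthogonal projector onto it. Put

$$\ell=\max\{\ell_0,\lceil\log_2(N/\eta\epsilon)\rceil\},\qquad q=\ell^2,\qquad \delta=2^{-q},\tag{1.1}$$

where $\ell_0$ is a sufficiently large absolute constant. We write $x=\widetilde O(y)$ if $x\le C\ell^Cy$, and $x\lesssim y$ if $x\le2^{C\ell}y$, for an absolute constant $C$. For fixed $a>a'>0$, a quantity that is $\lesssim\delta^a$ is smaller than both $\delta^{a'}/100$ and $\eta\epsilon/100$ once $\ell_0$ is large. We use this fact for finitely many exponents.

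A *product* returns $Sx$, and a *solve* returns $(S-z)^{-1}x$ for a nonreal $z$. Both may have an error of norm $2^{-\beta}\|x\|$, where $\beta$ is a sufficiently large constant multiple of $q$. All other arithmetic is in floating point with $O(q)$ bits. In the setting of [8], after scaling, a solve is a linear system $(A-zB)y=Bx$.

## 2. The filtered block inverse iteration.

### 2.1. The algorithm.

We set

$$v=200q^2,\qquad h=\frac{\eta}{4v},\qquad H=S/h,\qquad \nu_k=\lambda_k/h,\qquad m_*=64q^2p .\tag{2.1}$$

Let $N'$ be the power of two with $N\le N'<2N$. Consider the first $N$ rows of the Walsh-Hadamard matrix of order $N'$, with entries $\pm1$. An *$m$-sketch* is an $N\times m$ matrix

$$\Omega=m^{-1/2}\,\Sigma\,(g_1,\dots,g_m),$$

where the $g_k$ are independent, uniformly chosen columns of that array and $\Sigma$ is an independent diagonal matrix of random signs. We have $\|\Omega\|\le\sqrt N$, and both $\Omega$ and $\Omega^T$ can be applied in $O(N\ell+m)$ arithmetic operations. Every sketch below is drawn with fresh randomness.

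To cut the spectrum into slices we use

$$\psi(y)=\sum_{k=13q}^{20q}\binom{20q}{k}y^k(1-y)^{20q-k},\qquad
f(x)=\begin{cases}1,&|x|\le\frac12,\\ \psi\big(1/(1+x^2)\big),&\frac12<|x|<1,\\ 0,&|x|\ge1.\end{cases}\tag{2.2}$$

Thus $0\le f\le1$. For integers $k\ge0$ and $j$, the *cell* $(k,j)$ is the interval $[3^k(j-\frac12),3^k(j+\frac12))$, and $k$ is its level. For $k\ge1$ it is the union of three cells of level $k-1$, its children. A cell of level $0$ is identified with its midpoint $j$, and we write $F_j=f(H-j)$.

The inner procedure looks for the eigenpairs of a symmetric matrix $T$ near a real number $c$.

ALGORITHM 2.1. *Filtered inverse iteration.* The input is $T$, $c$ and an integer $K\ge45v$.

1. Let $z=c+2v\mathrm i$, and define the unitary matrix
$$W=(T-\bar z)(T-z)^{-1}=I+4v\mathrm i\,(T-z)^{-1}.$$
Draw a $b$-sketch $G$ with $b=300q^3$. Compute $W^kG$ for $0\le k<qK$.

2. Let
$$\chi(\zeta)=\Big(\frac1K\sum_{k=0}^{K-1}\zeta^k\Big)^q=\sum_k\chi_k\zeta^k,$$
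and let $n$ be the power of two with $8qK\le n<16qK$. By fast Fourier transforms, compute $Y_\xi=\sum_k\chi_k\xi^{-k}W^kG$ for all $n$th roots of unity $\xi$.

3. For each $\xi$, let $Q$ be the orthonormal factor of a Householder QR factorization of the $N\times2b$ matrix $(\operatorname{Re}Y_\xi,\operatorname{Im}Y_\xi)$. If $N\le2b$, take $Q=I$ instead. For each eigenvalue $\theta$ of $Q^TTQ$ with $|\theta-c|\le1$, find a unit vector $u$ in the range of $Q$ that minimizes $\|(T-\theta)u\|$. Return all pairs $(\theta,u)$ for which this minimum is at most $\delta^{1/2}$.

The outer procedure constructs the matrices to which Algorithm 2.1 is applied. They are used only as operators and are never formed.

ALGORITHM 2.2. *The $p$ lowest eigenpairs.*

1. Draw a $300q^2$-sketch $\Gamma$. Call the cell $(k,j)$ *active* if the computed value of $\|f(3^{-k}H-j)\Gamma\|_F^2$ is at least $1/2$. Start from the cell $(k_0,0)$, where $k_0$ is least with $3^{k_0}>2/h$. At each lower level, test the children of the retained cells and retain the leftmost $3(p+2)$ active ones, or all active ones if there are fewer. Let $\mathcal J$ be the set retained at level $0$, and let $\hat t_j$, $j\in\mathcal J$, be the computed values.

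2. Scan $\mathcal J$ in increasing order. If $\hat t_j>m_*$, declare $j$ *heavy* and stop. Otherwise, if the sum of the values scanned so far, including $\hat t_j$, exceeds $5m_*$, stop. Otherwise declare $j$ *light* and continue.

3. For each light or heavy $j$, draw an $m_j$-sketch $\Omega_j$ and a diagonal matrix $D_j$ with independent uniformly distributed entries, as follows.

   | $j$ | $m_j$ | $\Phi_j$ | entries of $D_j$ |
   |---|---|---|---|
   | light | $\lceil600q^2\hat t_j\rceil$ | $F_j\Omega_j$ | in $[-1,0]$ |
   | heavy | $m_*$ | $(m_*/\hat t_j)^{1/2}F_j\Omega_j$ | in $[-33,-32]$ |

   Put $V_j=\Phi_jD_j\Phi_j^T$. For all other integers $j$, put $m_j=0$ and $V_j=0$.

4. Call an integer $c$ a *center* if it is within distance $v+1$ of $\mathcal J$. For each center, run Algorithm 2.1 with
$$T_c=H+\sum_{|j-c|\le3v}V_j,\qquad K_c=45v^3(M_c+1),\qquad\text{where } M_c=\sum_{|j-c|\le3v}m_j .$$

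5. Sort all returned pairs by $\theta$. Start a new group whenever two consecutive values differ by more than $\delta^{1/4}/2$. Take one pair $(\theta,u)$ from each of the first $p$ groups and output $(h\theta,u)$. Report failure if there are fewer than $p$ groups.

Only $O(q)$ bits of each entry of $D_j$ are generated. In the analysis these entries are real numbers, and their truncation is a rounding error. The rules of Steps 1 and 2 give, for every outcome,

$$M:=\sum_jm_j=O(q^4p),\qquad \sum_cK_c=\widetilde O(p).\tag{2.3}$$

For the second bound, note that there are $O(vp)$ centers and that each $m_j$ occurs in at most $6v+1$ of the $M_c$.

We shall prove that the output vectors approximate the $p$ lowest eigenvectors of

$$\widetilde H=H+\sum_jV_j ,$$

whose eigenvalues we denote by $\mu_1\le\dots\le\mu_N$. The light terms spread the eigenvalues of their slices. The heavy term, if there is one, deals with a cluster much larger than $p$: it pulls at least $p$ eigenvalues below that cluster.

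### 2.2. Example.

The following case illustrates the choice of perturbation; it is not used in the proofs. Let $S=-\Pi$, where $\Pi$ is an orthogonal projector of rank $p$. The task is to find an orthonormal basis of its range $\mathcal E_0$. All wanted eigenvalues coincide, so a BRQI window contains all $p$ vectors. If $1/h$ is an integer, the restriction of $\widetilde H$ to $\mathcal E_0$ has the form

$$-h^{-1}I+\Pi\,\Omega D\Omega^T\,\Pi,$$

where $\Omega$ has $\widetilde O(p)$ columns. Proposition 3.7 shows that intervals of length about $1/p$, up to logarithms, contain fewer than $q$ of its eigenvalues. A trajectory of length $\widetilde O(p)$ resolves such intervals.

A random diagonal perturbation of $S$ would not have this effect. Suppose that $\mathcal E_0$ is spanned by the indicator vectors of $p$ disjoint sets of size $N/p$. The compression to $\mathcal E_0$ of a diagonal matrix with independent uniform entries has eigenvalues that are averages of $N/p$ entries. Their typical spacing is of order $(Np)^{-1/2}$, which is much less than $1/p$ when $p\ll N$.

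## 3. Some properties of the perturbed matrix.

In this section we show that the wanted eigenvectors of $\widetilde H$ are localized in the spectrum of $H$, and that the corresponding eigenvalues are well spread.

### 3.1. The slices.

Fix an orthonormal eigenbasis of $H$, and let $t_j=\operatorname{tr}F_j^2$. We need the following properties of the sketches.

ASSUMPTION 3.1.

(i) $7/8\le\|\Gamma^Tx\|^2\le9/8$ *for every vector $x$ of the eigenbasis.*

(ii) $\|\Phi_j\Phi_j^T-F_j^2\|\le1/8$ *for every light $j$.*

(iii) *If $J$ is heavy, then $\|\Phi_J\|^2\le5q^2$, and at least $p$ eigenvalues of $\Phi_J\Phi_J^T$ are $\ge1/8$.*

LEMMA 3.2. *Assumption 3.1 fails with probability $\lesssim\delta$. If its part* (i) *holds, then:*

- *a tested cell that contains an eigenvalue of $H$ is active;*
- *an active cell contains an eigenvalue of $H$, or is adjacent to a cell of the same level that does;*
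- *$t_j/2\le\hat t_j\le2t_j$ for $j\in\mathcal J$.*

*Proof.* Lemma A.2(i), applied to the $N$ projectors $xx^T$, gives part (i) with the stated probability. Part (i) implies that, for every real function $g$, the number $\|g(H)\Gamma\|_F^2$ lies between $7/8$ and $9/8$ times $\operatorname{tr}g(H)^2$. The values in Step 1 are computed with error $\lesssim\delta$ by Lemma 4.1(i) below, which needs no assumption.

For a cell that contains an eigenvalue, the trace is at least $1$, so the cell is active. For an active cell, the trace is at least $2/5$. This gives the last two assertions, since $f$ vanishes outside $(-1,1)$. Conditionally on Steps 1 and 2, parts (ii) and (iii) now follow from Lemma A.2 and a union bound. □

For the rest of this section we fix an outcome of Steps 1 and 2 and of the sketches that satisfies Assumption 3.1. Only the $D_j$ remain random.

The matrix $\Phi_j\Phi_j^T-F_j^2$ acts in $\mathcal E_H((j-1,j+1))$, and these subspaces are orthogonal for distinct $j$ of equal parity. Also $\sum_jF_j^2\le2I$. Hence, for any set $\mathcal L$ of light indices,

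$$\Big\|\sum_{j\in\mathcal L}(\Phi_j\Phi_j^T-F_j^2)\Big\|\le\frac14,\qquad \Big\|\sum_{j\in\mathcal L}\Phi_j\Phi_j^T\Big\|\le\frac94 .\tag{3.1}$$

Since $9/4+33\cdot5q^2\le v$, every set $\mathcal K$ of indices satisfies

$$-vI\le V_{\mathcal K}:=\sum_{j\in\mathcal K}V_j\le0 .\tag{3.2}$$

In particular, $\nu_k-v\le\mu_k\le\nu_k$.

PROPOSITION 3.3. *There is a number $E\le\nu_p$, independent of the $D_j$, such that:*

(i) *every eigenvalue of $H$ in $(-\infty,E+2]$ lies in a light cell;*

(ii) *$\mu_p\le E$ for all values of the $D_j$.*

*Moreover, each of $\mu_1,\dots,\mu_p$ is within distance $1/2$ of a center.*

*Proof.* Call a cell *needed* if it contains an eigenvalue of $H$ that is at most $\nu_p+2$. Each level has at most $p+2$ needed cells, since $[\nu_p,\nu_p+2]$ meets at most three cells. The parent of a needed cell is needed. By Lemma 3.2, an active cell to the left of a needed cell is equal or adjacent to a needed cell. Thus a needed cell is always among the leftmost $3(p+2)$ active cells. By induction on the level, $\mathcal J$ contains all needed cells of level $0$. Together with $|\mu_k-\nu_k|\le v$, this proves the last assertion.

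We next show that the sum rule of Step 2 cannot stop the scan at an index $j\le\nu_p+5/2$. The matrices $F_i$ with $i\le\nu_p-1$ vanish on all eigenvectors with eigenvalue at least $\nu_p$. Their traces $t_i$ therefore sum to at most $2p$, and the corresponding $\hat t_i$ sum to at most $4p$. At most four integers lie in $(\nu_p-1,\nu_p+5/2]$, and each contributes at most $m_*$ if it is scanned and is not heavy. The total is at most $4p+4m_*\le5m_*$.

Consequently, every needed cell of level $0$ is light, unless a heavy index $J$ lies at or before it. Set $E=\nu_p$ if there is no heavy index, and $E=\min(\nu_p,J-3)$ otherwise. Then (i) holds.

We already know that $\mu_p\le\nu_p$. If $J$ is heavy, then $\widetilde H\le H-32\,\Phi_J\Phi_J^T$. By Assumption 3.1(iii), there is a $p$-dimensional subspace of the range of $F_J$ on which the quadratic form of $\Phi_J\Phi_J^T$ is at least $\|x\|^2/8$. On this subspace the Rayleigh quotient of $\widetilde H$ is at most $J+1-4$. The Courant-Fischer theorem gives (ii). □

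### 3.2. Localization in the spectrum.

The perturbation is bounded, and it couples only eigenvalues of $H$ at distance less than $2$. This forces rapid decay of the eigenvectors, as in the Wannier-Stark localization of a particle in a uniform field.

LEMMA 3.4. *Let $T=H+V_{\mathcal K}$ for some set $\mathcal K$. Let $\|x\|=1$ and $\|(T-\theta)x\|\le\rho$, with $\theta$ real. Put $P_r=P_H(\{\lambda:|\lambda-\theta|\ge r\})$. Then*

$$\|P_{3v-2}\,x\|\le\rho/v+\delta .\tag{3.3}$$

*If moreover $|\theta-c|\le1$ for a center $c$, then*

$$\|(\widetilde H-T_c)x\|\le\rho+v\delta .\tag{3.4}$$

*Proof.* If $P_rF_j\ne0$, the whole interval $(j-1,j+1)$ is at distance at least $r-2$ from $\theta$. Hence $P_rV_{\mathcal K}=P_rV_{\mathcal K}P_{r-2}$, and

$$r\|P_rx\|\le\|P_r(H-\theta)x\|\le\rho+v\|P_{r-2}x\| .$$

For $r\ge2v$ this gives $\|P_rx\|\le\rho/(2v)+\frac12\|P_{r-2}x\|$. We apply this inequality $q$ times, starting from $\|P_{2v}x\|\le1$. Since $2v+2q\le3v-2$, we obtain (3.3).

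The difference $\widetilde H-T_c$ is the sum of the $V_j$ with $|j-c|>3v$. Each of these satisfies $V_j=V_jP_{3v-2}$. So (3.4) follows from (3.2) and (3.3). □

### 3.3. Spacing of the eigenvalues.

The next lemma adapts [5, Corollary 2.4] to vectors $\varphi_\alpha$ that need not be orthogonal and need not span the space. Its bound involves their number rather than $N$. The proof is in Appendix B.1.

LEMMA 3.5. *Let $T(d)=T_0+\sum_{\alpha=1}^md_\alpha\varphi_\alpha\varphi_\alpha^T$, where $T_0$ is symmetric and the $d_\alpha$ are independent, each uniform on an interval of length one. Let $\mathcal I$ be a bounded interval. Suppose that, for all admissible $d$, every unit eigenvector $x$ of $T(d)$ with eigenvalue in $\mathcal I$ satisfies $\sum_\alpha(\varphi_\alpha^Tx)^2\ge1/\kappa$. Then, for every integer $s\ge1$,*

$$\mathbb P\{T(d)\text{ has at least }s\text{ eigenvalues in }\mathcal I\}\le\frac{(\kappa m|\mathcal I|)^s}{s!} .$$

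We verify the hypothesis with $\kappa=v^2$.

LEMMA 3.6. *Let $x$ be a unit eigenvector of $H+V_{\mathcal K}$ with eigenvalue $\mu\le E+1$. Suppose that $\mathcal K$ contains all light $j$ with $|j-\mu|\le3/2$. Let $\Phi$ consist of the columns of the $\Phi_j$, $j\in\mathcal K$. Then $\|\Phi^Tx\|\ge1/v$.*

*Proof.* Write $V_{\mathcal K}=\Phi D\Phi^T$. By (3.1) and Assumption 3.1(iii),

$$\|\Phi D\|^2\le\frac94+33^2\cdot5q^2\le\frac{v^2}4 .$$

Suppose that $\|\Phi^Tx\|<1/v$. Then $\|(H-\mu)x\|=\|\Phi D\Phi^Tx\|\le1/2$. The component of $x$ in $\mathcal E_H([\mu-1,\mu+1])$ therefore has squared norm at least $3/4$. By Proposition 3.3(i), each eigenvalue $\nu$ of $H$ in this interval lies in a light cell $j$. This index belongs to $\mathcal K$, and $f(\nu-j)=1$. If $\mathcal L$ is the set of light indices in $\mathcal K$, then (3.1) gives

$$\|\Phi^Tx\|^2\ge\sum_{j\in\mathcal L}\|F_jx\|^2-\frac14\ge\frac12 ,$$

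a contradiction. □

For a given $K$, we define

$$\tau=15v/K,\qquad \mathcal I_a=[a\tau,(a+3)\tau],\quad a\in\mathbb Z .\tag{3.5}$$

PROPOSITION 3.7. *Except with probability $\lesssim\delta^{1/4}$, the following statements hold.*

(i) *$\mu_{k+1}-\mu_k\ge\delta^{1/4}$ for $1\le k\le\min(p,N-1)$.*

(ii) *For every center $c$, with $K=K_c$, each interval $\mathcal I_a$ that meets $[c-\frac12,c+\frac12]\cap(-\infty,E]$ contains fewer than $q$ eigenvalues of $T_c$.*

*Proof.* Put $g=\delta^{1/4}$. If (i) fails, then by Proposition 3.3(ii) two eigenvalues of $\widetilde H$ lie in an interval $[ag,(a+2)g]$ with $a\in\mathbb Z$ and $-\|H\|-v-g\le ag\le E$. There are $\lesssim1/g$ such intervals, all contained in $(-\infty,E+1]$. By Lemmas 3.5 and 3.6, each contains two or more eigenvalues with probability at most $(2v^2Mg)^2/2\lesssim g^2$. Hence (i) fails with probability $\lesssim g$.

An interval in (ii) has length $1/(v^2(M_c+1))$. It is therefore contained in $[c-1,c+1]\cap(-\infty,E+1]$, and Lemma 3.6 applies to $T_c$. Lemma 3.5, with $m=M_c$ and $s=q$, bounds the probability of failure for this interval by $1/q!\le2\delta$. The total number of these intervals is $\lesssim1$. □

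## 4. Properties of the algorithm.

We first bound the cost of applying the operators, then analyze Algorithm 2.1, and finally combine the results.

### 4.1. Applying the operators.

LEMMA 4.1. *Each of the following vectors can be computed with error $\lesssim\delta\|x\|$, using $\widetilde O(1)$ products and solves and $\widetilde O(N)$ other bit operations:*

(i) *$f(3^{-k}H-j)x$, for a cell $(k,j)$ contained in the cell $(k_0,0)$;*

(ii) *under Assumption 3.1, $T_cx$ and $Wx$, where $W$ is the matrix of Algorithm 2.1 for $T_c$ and a center $c$.*

*All shifts used satisfy $|\operatorname{Re}z|\le4$ and $h\le\operatorname{Im}z\le6$.*

*Proof.* (i) The number $\psi(y)$ is the probability of at least $13q$ successes in $20q$ trials with success probability $y$. By Hoeffding's inequality, it is within $e^{-0.9q}\le\delta$ of $1$ for $4/5\le y\le1$, and within $\delta$ of $0$ for $0\le y\le1/2$. Hence $|f(s)-\psi(1/(1+s^2))|\le\delta$ for all real $s$. Moreover,

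$$\big(I+(3^{-k}H-j)^2\big)^{-1}=3^kh\,\operatorname{Im}\big(S-3^kh(j+\mathrm i)\big)^{-1}.$$

This matrix has norm at most one, and applying it to a real vector takes one solve. The absolute values of the coefficients of $\psi$ sum to at most $3^{20q}$. Horner's rule therefore takes $20q$ solves and amplifies errors by at most $2^{O(q)}$, which the choice of $\beta$ absorbs. The bounds on the shifts follow from $3^{k_0}h\le6$.

(ii) Applying $V_j$ takes two applications of $F_j$, one each of $\Omega_j$ and $\Omega_j^T$, and a diagonal scaling. Here $m_j=\widetilde O(N)$. The matrix $V=T_c-H$ has at most $6v+1$ such terms, which proves the assertion for $T_c$.

To apply $(T_c-c-2v\mathrm i)^{-1}$, start from $y=0$ and repeat $q$ times

$$y\leftarrow(H-c-2v\mathrm i)^{-1}(x-Vy).$$

Each step contains one solve with shift $h(c+2v\mathrm i)$. By (3.2), the map is a contraction with factor at most $1/2$. The truncation error and the accumulated errors of the steps are thus $\lesssim\delta\|x\|$. □

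### 4.2. The filtered inverse iteration.

We identify a computed unit vector with its exact normalization, from which it differs by $\lesssim\delta$.

PROPOSITION 4.2. *Suppose that $\|T\|,|c|,K\lesssim1$, and that $T$ and $W$ are applied to any $x$ with error $\lesssim\delta\|x\|$. Then Algorithm 2.1 has the following properties.*

(i) *It uses $\widetilde O(K)$ applications of $T$ and $W$, and $\widetilde O(NK)$ other bit operations.*

(ii) *Every returned pair satisfies $|\theta-c|\le1$ and $\|(T-\theta)u\|\le\frac32\delta^{1/2}$.*

(iii) *Except with probability $\lesssim\delta$ over $G$, the following holds for all real $\mu$ and all real unit vectors $x$. If $|\mu-c|\le\frac12$, if $\|(T-\mu)x\|\le v\delta$, and if every $\mathcal I_a$ containing $\mu$ holds fewer than $q$ eigenvalues of $T$, then a pair with $|\theta-\mu|\le\delta^{1/2}$ is returned.*

*Proof.* (i) Step 1 applies $W$ to fewer than $bqK$ vectors. The coefficients $\chi_k$ are obtained from $q$ moving averages. Step 2 consists of $Nb$ Fourier transforms of length $n=O(qK)$. For each of the $n$ values of $\xi$, Step 3 applies $T$ to at most $2b$ vectors. Its remaining work involves $O(b)$ matrices with at most $N$ rows and $2b$ columns. Each minimizer is obtained from a Gram matrix of order at most $2b$. These small symmetric eigenproblems, and the one for $Q^TTQ$, can be solved with backward error $\delta^2$ in a number of bit operations polynomial in $q$, for instance by Jacobi's method.

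(ii) The computed residual differs from the exact one by $\lesssim\delta$.

(iii) There are $\lesssim1$ intervals $\mathcal I_a$ that meet $[c-\frac12,c+\frac12]$. For those that hold fewer than $q$ eigenvalues, Lemma A.2(i) gives

$$\|PGG^TP-P\|\le1/8,\qquad P=P_T(\mathcal I_a),\tag{4.1}$$

except with total probability $\lesssim\delta$. Assume (4.1), and let $\mu$ and $x$ be as stated. Choose $a$ such that $\mathcal I_a\supset[\mu-\tau,\mu+\tau]$.

We have $W=w(T)$ with $w(\lambda)=(\lambda-\bar z)/(\lambda-z)$, and

$$|w(\lambda)-w(\mu)|=\frac{4v|\lambda-\mu|}{|\lambda-z|\,|\mu-z|}.$$

Both factors of the denominator are at least $2v$. Also $|\mu-z|\le3v$ and $|\lambda-z|\le3v+|\lambda-\mu|$. As $\tau\le v$, it follows that

$$|w(\lambda)-w(\mu)|\le\frac{|\lambda-\mu|}v\quad\text{for all real }\lambda,\qquad
|w(\lambda)-w(\mu)|\ge\frac{\tau}{3v}=\frac5K\quad\text{if }|\lambda-\mu|\ge\tau .$$

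The coefficients of $\chi$ are nonnegative and sum to one, and its degree is less than $qK$. So $\chi$ has Lipschitz constant at most $qK$ on the unit circle. Summing the geometric series gives, on the circle,

$$|\chi(\zeta)|\le\Big(\frac2{K|\zeta-1|}\Big)^q\le\delta\qquad\text{if }|\zeta-1|\ge4/K .$$

Choose $\xi$ with $|w(\mu)-\xi|\le\pi/n\le1/(2qK)$, and put $\phi(\lambda)=\chi(w(\lambda)/\xi)$. Then $Y_\xi=\phi(T)G$, and

$$|\phi(\mu)|\ge\tfrac12,\qquad|\phi(\lambda)-\phi(\mu)|\le\frac{qK}v|\lambda-\mu|,\qquad|\phi(\lambda)|\le\delta\quad(\lambda\notin\mathcal I_a).\tag{4.2}$$

By (4.1), there is a real vector $y$ with $\|y\|\le2$ and $PGy=Px$. Hence

$$Y_\xi y-\phi(\mu)x=\big(\phi(T)-\phi(\mu)\big)x+\phi(T)(I-P)(Gy-x).$$

By (4.2), the right side has norm at most $qK\delta+(2\sqrt N+1)\delta$. Dividing by $\phi(\mu)$ and taking real parts, we find a real vector $y'$ such that

$$\|(\operatorname{Re}Y_\xi,\operatorname{Im}Y_\xi)\,y'-x\|\lesssim\delta,\qquad\|y'\|\le4 .\tag{4.3}$$

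We now account for rounding. Since $W$ is unitary and $qK\lesssim1$, the computed blocks $W^kG$ have errors $\lesssim\delta$. The same is then true of the $Y_\xi$, by the stability of the fast Fourier transform [11, Chapter 24]. The Householder factorization is backward stable, also for rank-deficient matrices [11, Chapter 19]. Thus the computed $Q$ is within $\lesssim\delta$ of the exact orthonormal factor of a matrix at distance $\lesssim\delta$ from $(\operatorname{Re}Y_\xi,\operatorname{Im}Y_\xi)$. We denote this exact factor by $Q$ as well.

Because $\|y'\|\le4$, these errors preserve (4.3). The range of $Q$ therefore contains a unit vector $x'$ with $\|x'-x\|\lesssim\delta$; this is trivial if $Q=I$. It follows that $\|(T-\mu)x'\|\lesssim\delta$. Hence $Q^TTQ$ has an eigenvalue within $\lesssim\delta$ of $\mu$, and some computed Ritz value satisfies $|\theta-\mu|\lesssim\delta$. For this $\theta$, the vector $x'$ shows that the minimal residual is $\lesssim\delta$. The computed minimizer also has residual $\lesssim\delta$, and the pair is returned. □

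The next lemma justifies the selection in Step 5 of Algorithm 2.2.

LEMMA 4.3. *Let $T$ be symmetric with eigenvalues $\mu_1\le\dots\le\mu_N$, and let $\mu_{k+1}-\mu_k\ge\delta^{1/4}$ for $k\le\min(p,N-1)$. Consider a list of pairs $(\theta,u)$ with $\|u\|=1$ and $\|(T-\theta)u\|\le4\delta^{1/2}$. Suppose that it contains a value within $4\delta^{1/2}$ of each of $\mu_1,\dots,\mu_p$. Then the grouping of Step 5 produces at least $p$ groups. For $k\le p$, every pair in the $k$th group satisfies*

$$|\theta-\mu_k|\le4\delta^{1/2},\qquad\|u-x_k\|\le12\delta^{1/4},$$

*where $x_k$ is a unit eigenvector for $\mu_k$ with a suitable sign.*

*Proof.* Every value in the list is within $4\delta^{1/2}<\delta^{1/4}/8$ of an eigenvalue. The first $p$ groups therefore consist exactly of the values near $\mu_1,\dots,\mu_p$. For a pair in the $k$th group, all other eigenvalues are at distance at least $\delta^{1/4}/2$ from $\theta$. The component of $u$ orthogonal to $x_k$ thus has norm at most $8\delta^{1/4}$, and $\|u-x_k\|\le8\sqrt2\,\delta^{1/4}$. □

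### 4.3. A complexity theorem.

THEOREM 4.4. *Let $S$ be real symmetric of order $N$ with $\|S\|\le1$. Let $1\le p\le N$ and $\eta,\epsilon\in(0,1/2]$. With probability at least $1-\epsilon$, Algorithm 2.2 returns real matrices $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_p)$ and $U=(u_1,\dots,u_p)$ such that*

$$\|U^TU-I\|\le\epsilon,\qquad\|SU-U\Theta\|\le\eta,\tag{4.4}$$

$$|\theta_k-\lambda_k|\le\eta,\qquad\operatorname{dist}\big(u_k,\mathcal E_S([\lambda_k-\eta,\lambda_k+\eta])\big)\le\epsilon,\qquad k=1,\dots,p.\tag{4.5}$$

*It works with $O(\ell^2)$ bits, where $\ell$ is given by (1.1). It uses $\widetilde O(p)$ products and solves, and $\widetilde O(Np)$ other bit operations. Every matrix $S-z$ that occurs has condition number $O(\ell^4/\eta)$.*

*Proof.* Step 1 tests $O(p\ell)$ cells, each on $300q^2$ vectors. By Lemma 4.1(i), its cost is within the stated bounds. The same holds for Steps 2–4, by (2.3), Lemma 4.1 and Proposition 4.2(i). Step 5 sorts $\widetilde O(p)$ numbers. The bound on the condition numbers follows from Lemma 4.1 and $h=\eta/(800\ell^4)$.

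Assumption 3.1, the conclusions of Proposition 3.7, and the conclusion of Proposition 4.2(iii) for all centers hold together except with probability $\lesssim\delta^{1/4}$. This is less than $\epsilon$. We assume that they hold.

Let $(\theta,u)$ be returned at a center $c$. Proposition 4.2(ii) and (3.4), applied with $T=T_c$, give

$$\|(\widetilde H-\theta)u\|\le3\delta^{1/2}+v\delta\le4\delta^{1/2}.$$

Conversely, let $k\le p$, and let $x_k$ be a unit eigenvector of $\widetilde H$ for $\mu_k$. By Proposition 3.3, we have $\mu_k\le E$ and $|\mu_k-c|\le1/2$ for some center $c$. Inequality (3.4), applied with $T=\widetilde H$ and $\rho=0$, gives $\|(T_c-\mu_k)x_k\|\le v\delta$. By Propositions 3.7(ii) and 4.2(iii), a value within $\delta^{1/2}$ of $\mu_k$ is returned.

Lemma 4.3 now applies to $\widetilde H$. For a suitable choice of signs, the matrix $X=(x_1,\dots,x_p)$ satisfies

$$X^TX=I,\qquad\|U-X\|\lesssim\delta^{1/4},\qquad|\theta_k-h\mu_k|\lesssim\delta^{1/2}.\tag{4.6}$$

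By (3.2) and $hv=\eta/4$,

$$\|SX-X\operatorname{diag}(h\mu_k)\|=h\|(H-\widetilde H)X\|\le\eta/4,\qquad|h\mu_k-\lambda_k|\le\eta/4 .$$

By (3.3), the vector $x_k$ is within $\delta$ of

$$\mathcal E_H([\mu_k-3v,\mu_k+3v])\subset\mathcal E_H([\nu_k-4v,\nu_k+4v])=\mathcal E_S([\lambda_k-\eta,\lambda_k+\eta]).$$

Together with (4.6), these estimates prove (4.4) and (4.5). □

The number of solves depends only polylogarithmically on $\eta$, so one may take $\eta=\epsilon$. The remaining work is optimal up to logarithmic factors, since the output has $Np$ entries. When no linear solver is available, we have the following result, proved in Appendix B.2.

COROLLARY 4.5. *Under the hypotheses of Theorem 4.4, the estimates (4.4) and (4.5) can be achieved, with probability at least $1-\epsilon$, using $\widetilde O(p/\eta)$ products, no solves, and $\widetilde O(Np/\eta)$ other bit operations. If $S$ is given by its $\operatorname{nnz}(S)$ nonzero entries, the total number of bit operations is*

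$$\widetilde O\big((N+\operatorname{nnz}(S))\,p/\eta\big).$$

*Within the same bounds:*

(i) *if $p=N$, then $\|S-U\Theta U^T\|\le2\eta+\epsilon$;*

(ii) *if $p<N$ and $\lambda_{p+1}-\lambda_p>\eta$, one can achieve $\|UU^T-\Pi\|\le\epsilon$, where $\Pi$ is the orthogonal projector onto $\mathcal E_0=\mathcal E_S((-\infty,\lambda_p])$.*

For a discretized differential operator, accuracy should be measured against the wanted eigenvalues rather than against the norm. Multigrid solvers are also best suited to definite systems. The next corollary covers this situation, with counts that do not depend on the norm of the matrix.

COROLLARY 4.6. *Let $A$ be symmetric positive semidefinite with eigenvalues $\alpha_1\le\dots\le\alpha_N$, and let a number $\sigma>0$ with $\sigma\ge\alpha_p$ be given. With probability at least $1-\epsilon$, one can compute $\alpha_1,\dots,\alpha_p$ to within $\eta\sigma$, and a matrix $U$ with*

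$$\|U^TU-I\|\le\epsilon,\qquad\operatorname{dist}\big(u_k,\mathcal E_A([\alpha_k-\eta\sigma,\alpha_k+\eta\sigma])\big)\le\epsilon,\quad k=1,\dots,p.$$

*This takes $\widetilde O(p/\eta)$ applications of $\sigma(A+\sigma I)^{-1}$, accurate to $O(\ell^2)$ bits, and $\widetilde O(Np/\eta)$ other bit operations.*

*Proof.* Apply Corollary 4.5 to $S=-\sigma(A+\sigma I)^{-1}$, with $\eta/8$ in place of $\eta$. Its $p$ lowest eigenvalues $\lambda_k=-\sigma/(\alpha_k+\sigma)$ lie in $[-1,-1/2]$. The inverse map $\lambda\mapsto-\sigma/\lambda-\sigma$ has Lipschitz constant less than $8\sigma$ on $(-\infty,-7/16]$. □

If the matrix already has a random diagonal, no further perturbation is needed, and products alone give a small residual. This includes the Anderson model with uniform disorder on any graph of bounded degree.

THEOREM 4.7. *Let $\eta,\epsilon\in(0,1/2]$ and $S=S_0+\eta D$. Here $S_0$ is a fixed real symmetric matrix with $\|S_0\|\le1/2$, and $D$ is diagonal with independent entries uniform on $[0,1]$. With probability at least $1-\epsilon$ over $D$ and the algorithm, one can compute an $N\times N$ matrix $U$ and a diagonal matrix $\Theta$ such that*

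$$\|U^TU-I\|\le\epsilon,\qquad\|SU-U\Theta\|\le\epsilon,$$

*using $\widetilde O(N/\eta)$ products and $\widetilde O(N^2/\eta)$ other bit operations.*

*Proof.* Run Algorithm 2.1 once, with $T=S/2$, $c=0$ and $K=\lceil90vN/\eta\rceil$. The matrix $W$ is applied by a Neumann series with $q$ terms. Lemma 3.5 applies to every bounded interval, with $\varphi_\alpha=(\eta/2)^{1/2}e_\alpha$, $m=N$ and $\kappa=2/\eta$. Moreover $\kappa m|\mathcal I_a|\le1$.

The two union bounds in the proof of Proposition 3.7 show that, except with probability $\lesssim\delta^{1/4}$, all gaps of $T$ are at least $\delta^{1/4}$ and every $\mathcal I_a$ holds fewer than $q$ eigenvalues. Since $\|T\|\le1/2$, Proposition 4.2 applies to every eigenpair. Lemma 4.3, with $p=N$, then gives all eigenpairs of $T$ with errors $\lesssim\delta^{1/4}$. □

## 5. Concluding remarks.

Theorem 4.4 shows that the two requirements on the windows in [8] can be met together, for every symmetric matrix, if one accepts randomization and a perturbation below the requested residual. The conditioning of the linear systems is then governed by that residual, and no orthogonalization or Rayleigh-Ritz procedure involves more than $O(\ell^6)$ vectors. In this asymptotic sense, the $Np^2$ term is not an inherent cost of the symmetric eigenvalue problem.

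We chose the parameters to keep the proofs short. The constants and the powers of $\ell$ are far too large for Algorithm 2.2 to be practical as written, and we report no numerical experiments. Theorem 4.4 also leaves the cost of a solve to the application. For very small $\eta$, the shifted systems can be ill conditioned.

With products alone, the cost is proportional to $1/\eta$. Thus we do not obtain a nearly quadratic algorithm for diagonalizing an arbitrary sparse matrix to high accuracy. For small $p$, the methods of [2, 17] may remain preferable: in their error measure, the number of products grows only as the inverse square root of the tolerance. We do not know whether that dependence can be combined with $\widetilde O(N)$ additional bit operations per product.

## Appendix A. Some properties of sketches.

We use Hoeffding's inequality and the lower Chernoff bound. The latter states that a sum of independent variables with values in $[0,R]$ and total mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/(8R)}$. We also need a form of the matrix Bernstein inequality.

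LEMMA A.1. *Let $X_1,\dots,X_m$ be independent symmetric random matrices of order $N$, with $0\le X_k\le RI$ and $\sum_k\mathbb EX_k\le I$. Then, for $y>0$,*

$$\mathbb P\Big\{\Big\|\sum_k(X_k-\mathbb EX_k)\Big\|\ge y\Big\}\le2N\exp\Big(-\frac{y^2/2}{R(1+y/3)}\Big).$$

*Proof.* The centered matrices have norm at most $R$, and the sum of their second moments is at most $\sum_k\mathbb EX_k^2\le RI$. Apply [20, Theorem 1.4] to them and to their negatives. □

LEMMA A.2. *Let $F$ be a fixed symmetric matrix with $\|F\|\le1$, let $t=\operatorname{tr}F^2$, and let $\Omega$ be an $m$-sketch. Each of the following statements fails with probability $\lesssim\delta$.*

(i) *If $m\ge300q^2t$, then $\|F\Omega\Omega^TF-F^2\|\le1/8$.*

(ii) *Let $m=64q^2p\le\hat t$, where $t/2\le\hat t\le2t$, and put $\Phi=(m/\hat t)^{1/2}F\Omega$. Then $\|\Phi\|^2\le5q^2$, and at least $p$ eigenvalues of $\Phi\Phi^T$ are $\ge1/8$.*

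*Proof.* We may assume $t>0$. Let $x$ belong to an orthonormal eigenbasis of $F$, and let $g$ be one of the $N'$ Hadamard columns. By Hoeffding's inequality, $(x^T\Sigma g)^2>2q$ has probability at most $2e^{-q}$. Hence, except with probability $4N^2e^{-q}$,

$$\|F\Sigma g\|^2\le2qt\qquad\text{for all }g .$$

Fix such a $\Sigma$. The rows of the Hadamard matrix are orthogonal, so $\mathbb E\,g_kg_k^T=I$.

(i) Apply Lemma A.1 to $X_k=m^{-1}F\Sigma g_kg_k^T\Sigma F$, with $R=1/(150q)$ and $y=1/8$. The sum of the means is $F^2$, and the probability of failure is at most $2Ne^{-q}$.

(ii) The columns of $\Phi$ are independent. Their squared norms are at most $4q$ and have mean $t/\hat t\ge1/2$. Also $\mathbb E\,\Phi\Phi^T=(m/\hat t)F^2\le I$. Lemma A.1, with $R=4q$ and $y=4q^2$, gives $\|\Phi\|^2\le5q^2$ except with probability $2Ne^{-q}$. The Chernoff bound gives $\|\Phi\|_F^2\ge m/4$ except with probability $e^{-m/(64q)}\le e^{-q}$.

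Let $r$ be the number of eigenvalues of $\Phi\Phi^T$ that are at least $1/8$. At most $m$ eigenvalues are nonzero, so $5q^2r+m/8\ge m/4$. Thus $r\ge m/(40q^2)\ge p$. □

## Appendix B. Some proofs.

### B.1. Proof of Lemma 3.5.

We first recall the spectral averaging inequality. Let $T_t=T+t\varphi\varphi^T$ for $t\in[a,a+1]$, with ordered eigenvalues $\gamma_k(t)$. They are continuous, nondecreasing and piecewise analytic [13, Chapter II]. For all but finitely many $t$, we have $\gamma_k'(t)=(\varphi^Tx_k(t))^2$ for an orthonormal eigenbasis $x_k(t)$. Therefore

$$\int_a^{a+1}\varphi^TP_{T_t}(\mathcal I)\varphi\,dt=\sum_k\big|\mathcal I\cap[\gamma_k(a),\gamma_k(a+1)]\big|\le|\mathcal I| .\tag{B.1}$$

The last step uses the interlacing inequality $\gamma_k(a+1)\le\gamma_{k+1}(a)$. Interlacing also shows that a symmetric perturbation of rank one changes the number of eigenvalues in an interval by at most one.

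Let $P=P_{T(d)}(\mathcal I)$ and $r=\operatorname{tr}P$. Summing the hypothesis over an orthonormal eigenbasis of the range of $P$ gives

$$r\le\kappa\sum_\alpha\varphi_\alpha^TP\varphi_\alpha .$$

Let $r_\alpha$ be the number of eigenvalues in $\mathcal I$ after $d_\alpha$ is replaced by an independent copy. Then $r_\alpha\ge r-1$. Moreover, $r_\alpha$ has the same law as $r$ and does not depend on $d_\alpha$.

Write $(r)_s=r(r-1)\cdots(r-s+1)$, with $(r)_0=1$. This function is nonnegative and nondecreasing on the nonnegative integers. Hence

$$(r)_s\le\kappa\sum_\alpha(\varphi_\alpha^TP\varphi_\alpha)\,(r_\alpha)_{s-1},$$

the case $r=0$ being trivial. In the term of index $\alpha$, we integrate first over $d_\alpha$ and use (B.1). This yields

$$\mathbb E(r)_s\le\kappa m|\mathcal I|\;\mathbb E(r)_{s-1}.$$

By induction, $\mathbb E(r)_s\le(\kappa m|\mathcal I|)^s$. Since $(r)_s\ge s!$ when $r\ge s$, Markov's inequality completes the proof. □

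### B.2. Proof of Corollary 4.5.

We replace each solve by products. Write the shift as $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. Since $h\le\operatorname{Im}z\le(|\zeta|^{-1}-|\zeta|)/2$, we have $|\zeta|\le1/(1+h)$ and $|2\zeta/(1-\zeta^2)|\le1/h$. The generating function of the Chebyshev polynomials $C_k$ of the first kind gives

$$(z-S)^{-1}=\frac{2\zeta}{1-\zeta^2}\Big(I+2\sum_{k\ge1}\zeta^kC_k(S)\Big).$$

Truncation after $O((\beta+\ell)/h)=\widetilde O(1/\eta)$ terms leaves an error below $2^{-\beta-1}$.

The vectors $C_k(S)x$ are computed by the three-term recurrence, at the cost of one product and $O(N)$ arithmetic operations each. An error made at one step is multiplied, $k$ steps later, by the Chebyshev polynomial of the second kind of degree $k$ in $S$. This matrix has norm at most $k+1$, so $\beta+O(\ell)$ bits suffice. The counts now follow from Theorem 4.4.

(i) If $p=N$, then $\|UU^T-I\|=\|U^TU-I\|\le\epsilon$. The bound follows from

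$$S-U\Theta U^T=(SU-U\Theta)U^T+S(I-UU^T).$$

(ii) Run the algorithm with $\epsilon'=\epsilon/(5N)$ in place of $\epsilon$. By the gap assumption, the subspaces in (4.5) are contained in $\mathcal E_0$. So $U_0=\Pi U$ satisfies $\|U-U_0\|\le\sqrt p\,\epsilon'$. As $\mathcal E_0$ has dimension $p$,

$$\|U_0U_0^T-\Pi\|=\|U_0^TU_0-I\|\le\epsilon'+p\epsilon'^2\le2\epsilon' .$$

Also $\|UU^T-U_0U_0^T\|\le2\|U\|\,\|U-U_0\|\le3\sqrt p\,\epsilon'$. The sum of the two bounds is at most $\epsilon$. □

## REFERENCES

[1] N. AILON AND B. CHAZELLE, *The fast Johnson-Lindenstrauss transform and approximate nearest neighbors*, SIAM J. Comput., 39 (2009), pp. 302–322.

[2] Z. ALLEN-ZHU AND Y. LI, *LazySVD: even faster SVD decomposition yet without agonizing pain*, in Advances in Neural Information Processing Systems 29, 2016.

[3] J. BANKS, J. GARZA-VARGAS, A. KULKARNI AND N. SRIVASTAVA, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023), pp. 1959–2047.

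[4] M. BEN-OR AND L. ELDAR, *A quasi-random approach to matrix spectral analysis*, in Proc. 9th Innovations in Theoretical Computer Science Conference, 2018.

[5] J.-M. COMBES, F. GERMINET AND A. KLEIN, *Generalized eigenvalue-counting estimates for the Anderson model*, J. Stat. Phys., 135 (2009), pp. 201–216; arXiv:0804.3202.

[6] J. K. CULLUM AND R. A. WILLOUGHBY, *Lanczos Algorithms for Large Symmetric Eigenvalue Computations*, Birkhäuser, Boston, 1985.

[7] I. S. DHILLON AND B. N. PARLETT, *Multiple representations to compute orthogonal eigenvectors of symmetric tridiagonal matrices*, Linear Algebra Appl., 387 (2004), pp. 1–28.

[8] J.-L. FATTEBERT, *A block Rayleigh quotient iteration with local quadratic convergence*, Electron. Trans. Numer. Anal., 7 (1998), pp. 56–74.

[9] M. D. FEIT, J. A. FLECK, JR. AND A. STEIGER, *Solution of the Schrödinger equation by a spectral method*, J. Comput. Phys., 47 (1982), pp. 412–433.

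[10] M. GUBLER, T. PARK, A. BUSSY, J. LAUTE, N. MARZARI, I. TIMROV AND L. GRIGORI, *Randomized block Davidson eigensolvers for plane-wave density-functional theory*, arXiv:2608.24529, 2026.

[11] N. J. HIGHAM, *Accuracy and Stability of Numerical Algorithms*, 2nd Ed., SIAM, Philadelphia, 2002.

[12] Z. JIA, *Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems*, Linear Algebra Appl., 259 (1997), pp. 1–23.

[13] T. KATO, *Perturbation Theory for Linear Operators*, 2nd Ed., Springer, Berlin, 1976.

[14] L. LIN, *Localized spectrum slicing*, arXiv:1411.6152, 2014.

[15] R. A. MEYER, C. MUSCO AND C. MUSCO, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.

[16] N. MINAMI, *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model*, Comm. Math. Phys., 177 (1996), pp. 709–725.

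[17] C. MUSCO AND C. MUSCO, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, in Advances in Neural Information Processing Systems 28, 2015.

[18] D. NEUHAUSER, *Bound state eigenfunctions from wave packets: time → energy resolution*, J. Chem. Phys., 93 (1990), pp. 2611–2616.

[19] G. SCHOFIELD, J. R. CHELIKOWSKY AND Y. SAAD, *A spectrum slicing method for the Kohn-Sham problem*, Comput. Phys. Commun., 183 (2012), pp. 497–505.

[20] J. A. TROPP, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[21] M. R. WALL AND D. NEUHAUSER, *Extraction, through filter-diagonalization, of general quantum eigenvalues or classical normal mode frequencies from a small number of residues or a short-time segment of a signal. I*, J. Chem. Phys., 102 (1995), pp. 8011–8022.

[22] F. WEGNER, *Bounds on the density of states in disordered systems*, Z. Phys. B, 44 (1981), pp. 9–15.
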